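\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openprob}[theorem]{Open Problem}
\newcommand{\zo}{\{0,1\}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\GapP}{\mathsf{GapP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\Psym}{\Pi_{\mathrm{sym}}}
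\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Tr}{Tr}

\title{Seedless Pseudorandom Quantum States and Isometries\\ from Worst-Case Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical pseudorandom generator needs a random seed. Chen, Chung, Lai, Vadhan and Wu (2017) asked whether, under a plausible complexity assumption, a quantum generator can do without one: can an explicit circuit output a single pure state that looks random to all smaller circuits? We give a positive answer. Throughout, distinguishers are nonuniform quantum circuits with classical advice.
(1) Assume that $\mathsf{E}$ requires exponential-size circuits with $\PP$ gates. Then for every $c$ there is a uniform polynomial-size unitary circuit on $n$ qubits whose output on $\ket{0^n}$ is indistinguishable from a Haar-random state, up to advantage $n^{-c}$, by circuits of size $n^c$. This holds even given $n^c$ copies.
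(2) Under the same assumption, one explicit isometry of circuit size $\mathrm{poly}(s)$, which adds only $\mathrm{polylog}(s)$ qubits, is indistinguishable from a Haar-random isometry, up to advantage $1/s$, by size-$s$ circuits making adaptive forward queries.
(3) If $\PSPACE$ requires superpolynomial-size circuits with $\PP$ gates at all large input lengths, then one sequence of states, with amplitudes computable in polynomial space, fools all polynomial-size circuits.
(4) No black-box proof can derive (1) from hardness $2^{\beta r}$ of an $r$-bit function against quantum or $\QMA$ circuits, for any $\beta<1/4$.
The main tool is a rigidity theorem for approximate isometries between products of finite metric spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

The hardness-versus-randomness paradigm turns circuit lower bounds into pseudorandom generators~\cite{NW94,IW97}. Under a suitable worst-case assumption, $O(\log s)$ random bits can be stretched into a distribution that fools all circuits of size $s$. Classically this is the limit, because a distinguisher can hardwire the support of a distribution generated from a much shorter seed.

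In this work we show that in the quantum setting, a worst-case assumption of the same form lets us remove the seed altogether. The generator is a fixed, public, reversible circuit. It uses no key, makes no measurement and discards no qubit. The rest of the introduction states the results and outlines the proof.

\subsection{Pseudorandomness without a Seed}

\paragraph{Pseudorandom pure states.}
Bremner, Mora and Winter~\cite{BMW09} and Gross, Flammia and Eisert~\cite{GFE09} showed that a typical pure state looks maximally mixed to all small circuits. Brand\~ao, Harrow and Horodecki~\cite{BHH16} showed that the output of a typical circuit of size $n^{O(c)}$ fools all circuits of size $n^c$. Both results use the probabilistic method, and so do not identify any such state.

Chen, Chung, Lai, Vadhan and Wu~\cite{CCLVW17} used these states, which have zero entropy and full pseudoentropy, to refute a quantum Dense Model Theorem. They asked for an explicit construction under a plausible complexity assumption, and called it a \emph{seedless} pseudorandom generator~\cite[Section~3.2]{CCLVW17}. In the later terminology of~\cite{BCHKP21}, this asks for explicit states of high \emph{strong complexity}.

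Two restrictions are unavoidable, as observed in~\cite{CCLVW17}. The generator must be larger than the distinguishers, which could otherwise run it backwards. The distinguishers cannot have quantum advice, since the advice could be a copy of the state.

\paragraph{The assumption.}
We use the Impagliazzo--Wigderson assumption relativized to a counting oracle, in the framework of Klivans and van Melkebeek~\cite{KvM02}. A \emph{$\PP$-circuit} is a Boolean circuit with gates for a fixed $\PP$-complete language. Recall that $\PP$ is also the power of quantum computation with postselection~\cite{Aar05}.

\begin{assumption}\label{as:E}
There are a language in $\mathsf{E}=\mathsf{DTIME}(2^{O(r)})$ and a constant $\beta>0$ such that, for all sufficiently large $r$, no $\PP$-circuit of size $2^{\beta r}$ decides the language on inputs of length $r$.
\end{assumption}

This is a worst-case statement about classical computation. It follows from the corresponding assumption for circuits with $\PSPACE$ gates.

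\subsection{Seedless Generators from Hardness}

\paragraph{States.}
The question in~\cite{CCLVW17} concerns one copy of the state. We allow the distinguisher as many copies as its size permits, and compare with copies of a Haar-random state (Definition~\ref{def:pr}). One copy of a Haar-random state is maximally mixed, so this includes the original question.

\begin{theorem}[Seedless pseudorandom states]\label{thm:state}
Suppose Assumption~\ref{as:E} holds. For every integer $c\ge1$ there is a deterministic polynomial-time algorithm that, on input $1^n$, outputs a unitary circuit $U_n$ on $n$ qubits such that $U_n\ket{0^n}$ is $(n^c,n^{-c})$-pseudorandom for all sufficiently large $n$.
\end{theorem}

In particular, under Assumption~\ref{as:E} the counterexample to the quantum Dense Model Theorem in~\cite{CCLVW17} can be made explicit.

\paragraph{Isometries.}
Theorem~\ref{thm:state} follows from a stronger result, in which the distinguisher chooses the inputs to the generator. Its queries may be adaptive and entangled with its memory. It does not have access to the inverse.

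\begin{theorem}[Seedless pseudorandom isometries]\label{thm:iso}
Suppose Assumption~\ref{as:E} holds. There are a function $e(s)=O(\log^{14}s)$ and a deterministic polynomial-time algorithm that, on input $1^s$ and $0\le k\le s$, outputs a unitary circuit $U$ on $e(s)+k$ qubits. For all sufficiently large $s$, the isometry $\ket\phi\mapsto U\ket{0^{e(s)}}\ket\phi$ is $(s,1/s)$-pseudorandom.
\end{theorem}

A fixed classical function can never look like a random function in this sense, since one hardwired input-output pair gives it away.

\paragraph{Fooling all polynomial-size circuits.}
If explicitness is measured by space, one sequence of states works against every polynomial size bound.

\begin{theorem}\label{thm:space}
Suppose some language in $\PSPACE$ has, for every $c$ and all sufficiently large $r$, no $\PP$-circuit of size $r^c$ on inputs of length $r$. Then there are pure states $\ket{\psi_d}$ on $\mathrm{poly}(d)$ qubits, with amplitudes computable in space $\mathrm{poly}(d)$, such that for every $c$ and all sufficiently large $d$, the state $\ket{\psi_d}$ is $(d^c,d^{-c})$-pseudorandom.
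\end{theorem}

\paragraph{Earlier work.}
Cryptographic pseudorandom states~\cite{JLS18}, isometries~\cite{AGKL24,MPSY24} and unitaries~\cite{MH25} fool distinguishers larger than the generator, but need a secret random key. Designs~\cite{BHH16,MPSY24,SHH25} are unconditional, but are also random ensembles. Aaronson and Susskind (see~\cite{Aar16}) obtained explicit states that are hard to \emph{prepare}, assuming $\PSPACE\not\subseteq\PP/\mathrm{poly}$. Theorem~\ref{thm:space} obtains indistinguishability from Haar under a somewhat stronger assumption of the same kind.

Korten and Santhanam~\cite{KS25} construct individual random-like objects, such as incompressible strings and rigid matrices. Their hypotheses have a different form, for example $\mathsf{TIME}[T]\not\subseteq\mathsf{TIME}^{\mathsf{NP}}[T^{\beta}]/2^{\beta r}$ for suitably chosen time bounds $T$. A counting version of their approach is another possible route to seedless generators, but we do not know how to carry it out from Assumption~\ref{as:E}. To our knowledge, even the one-copy case of Theorem~\ref{thm:state} is new.

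\subsection{Main Techniques}

Let $G$ be a classical generator that remains pseudorandom when its seed is revealed. A first attempt is the state $\sum_y\ket y\ket{G(y)}$. It would look maximally mixed if $y$ were measured. The difficulty is that a distinguisher can make different seeds interfere, and the security of $G$ says nothing about related seeds. For example, $G$ may ignore the first bit of $y$, and then the first qubit is $\ket+$.

\paragraph{Tags and keys.}
We call $y$ a \emph{tag} and $G(y)$ its \emph{key}. We replace $\ket{G(y)}$ by an encoding of the key whose structure depends on the tag. The goal is that encodings with different tags cannot be converted into each other, however their keys are related. The encoding is a superposition of Lamport-style signatures~\cite{Lam79}: an address $a$ is followed by some cells of the key that $a$ selects. The tag determines which addresses share cells, and so defines a metric on addresses.

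A distinguisher with $t$ queries sees a superposition over sets of $t$ tags. Suppose it makes two sets interfere. K\H{o}nig's theorem then gives a large matching between their addresses, consisting of heavy matrix entries. If the keys on one side are random, a counting argument shows that this matching cannot shrink distances by much, \emph{for any keys on the other side}. That property can be certified with a $\PP$ gate, so it also holds for most pseudorandom keys. Applying it in both directions shows that the matching is an approximate isometry.

The use of a generator against powerful tests, so that the test can range over the unknown related key, is inspired by the non-malleable codes of Ball, Dachman-Soled and Loss~\cite{BDL22}.

\paragraph{Rigidity.}
It remains to show that no such approximate isometry exists. The number of queries can be far larger than the number of qubits in an encoding, and the matching may mix all the queries together. In Section~\ref{sec:rigid} we prove that an approximate isometry on a large subset of a product space acts essentially coordinate by coordinate. It must therefore identify a factor on one side with a factor on the other, which the tags forbid. The accuracy needed is independent of the number of factors. This is why $e(s)$ is polylogarithmic.

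\subsection{Barrier Result: Black-Box Reductions to Quantum Verifiers}

One would like to replace $\PP$-circuits in Assumption~\ref{as:E} by ordinary quantum circuits. In Section~\ref{sec:barrier} we show that a black-box proof cannot do this, even if the circuits also receive a quantum witness.

\begin{theorem}[informal]
Consider any black-box construction of a pseudorandom pure state from a function $f:\zo^r\to\zo$. If its reduction turns distinguishers into $\QMA$ verifiers for $f$, then for some $f$ the verifier has size $\Omega(2^{r/4}/\sqrt r)$.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

We write $[R]=\{1,\dots,R\}$, $\log$ for the base-two logarithm, and $\Ham$ for Hamming distance.

\subsection{Quantum Circuits and Distinguishers}

We fix the universal gate set consisting of Hadamard, $\mathrm{diag}(1,i)$, CNOT and Toffoli gates. A \emph{distinguisher} $A$ is a circuit that starts with all qubits in $\ket0$ and ends by measuring one qubit. It may contain oracle gates, each of which applies an isometry from $k$ qubits to $n$ qubits. Its size is the number of gates, counting each oracle gate once. A Haar-random isometry is $\ket\phi\mapsto U\ket{0^{n-k}}\ket\phi$ for a Haar-random unitary $U$.

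\begin{definition}\label{def:pr}
A fixed isometry $V:\bbC^{2^k}\to\bbC^{2^n}$ is \emph{$(s,\delta)$-pseudorandom} if every distinguisher $A$ of size at most $s$ satisfies
\[\Bigl|\Pr[A^V=1]-\Ex_{W\sim\mathrm{Haar}}\Pr[A^W=1]\Bigr|\le\delta .\]
A pure state is the case $k=0$, in which each oracle gate supplies one copy.
\end{definition}

A string $(u,v)\in\zo^{2k}$ specifies the $k$-qubit Pauli operator $X^uZ^v$.

\subsection{Counting Oracles and Classical Generators}

A $\GapP$ function is a difference of two $\#\mathsf{P}$ functions. This class contains the polynomial-time integer functions, and is closed under uniform exponential sums and polynomial products. If $f\in\GapP$, then deciding whether $f(x)$ exceeds a given integer is in $\PP$~\cite{FFK94}. We measure the size of a $\PP$-circuit by its number of wires.

\begin{definition}
A function $G:\zo^d\to\zo^\ell$ is an \emph{$M$-generator} if no $\PP$-circuit of size $M$ distinguishes $(y,G(y))$, for uniform $y$, from a uniform string with advantage more than $1/M$.
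\end{definition}

This property is preserved by truncating the output and by adding seed bits that $G$ ignores. We use the generators of~\cite{NW94,BFNW93,IW97}. Their analyses relativize~\cite{KvM02} and allow the seed to be revealed~\cite{KvMS12}.

\begin{theorem}[\cite{NW94,BFNW93,IW97,KvM02,KvMS12}]\label{thm:nw}
\leavevmode
\begin{enumerate}
\item Under Assumption~\ref{as:E}, for all sufficiently large $M$ there is an $M$-generator $\zo^{O(\log M)}\to\zo^M$, uniformly computable in time $\mathrm{poly}(M)$.
\item Under the hypothesis of Theorem~\ref{thm:space}, for every polynomial $\ell$ there are functions $G_d:\zo^d\to\zo^{\ell(d)}$, uniformly computable in space $\mathrm{poly}(d)$, such that for every $c$ and all sufficiently large $d$, $G_d$ is a $d^c$-generator.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:hybrid}
Let $G$ be an $M$-generator. Let $\varphi$ be a $[0,1]$-valued function of $t$ blocks and of an auxiliary input that is independent of the blocks. Suppose that for every $\theta$ the test $\varphi>\theta$ has a $\PP$-circuit of size $M$. Then replacing $t$ independent blocks $(y_i,G(y_i))$ by uniform blocks changes $\Ex\varphi$ by at most $t/M$.
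\end{lemma}
\begin{proof}
Write $\Ex\varphi=\int_0^1\Pr[\varphi>\theta]\,d\theta$. For each $\theta$, replace one block at a time, hardwiring all the other inputs.
\end{proof}

\subsection{Product Spaces}

\begin{lemma}[Marton~\cite{Mar86}]\label{lem:marton}
Let $X\subseteq[R]^J$ have density $\mu>0$. There is a coupling of a uniform $a\in[R]^J$ and a uniform $\hat a\in X$ with $\Ex\Ham(a,\hat a)\le\sqrt{(J/2)\ln(1/\mu)}$.
\end{lemma}

For $f:[R]^J\to[R]$, let $\mathbf f(a)\in\mathbb{R}^R$ be the standard basis vector indexed by $f(a)$. It has an orthogonal Efron--Stein decomposition $\mathbf f=\sum_{I\subseteq[J]}\mathbf f_I$, where $\mathbf f_I$ depends only on the coordinates in $I$~\cite[Chapter~8]{OD14}. Put $\omega_r(f)=\sum_{|I|=r}\Ex\|\mathbf f_I\|^2$, so that $\sum_r\omega_r(f)=1$. Suppose $a$ is uniform and $x$ is obtained by independently keeping each coordinate of $a$ with probability $\rho$ and resampling it otherwise. Then
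\begin{equation}\label{eq:noise}
\Pr[f(a)\ne f(x)]=1-\Ex\langle\mathbf f(a),\mathbf f(x)\rangle=\sum_{r\ge1}(1-\rho^r)\,\omega_r(f).
\end{equation}

\section{Rigidity of Products of Partition Metrics}\label{sec:rigid}

This section is purely combinatorial. A partition $\cP$ of $[R]$ defines the metric
\[\Delta_\cP(\alpha,\alpha')=\mathbf 1[\alpha\ne\alpha']+\mathbf 1[\alpha\text{ and }\alpha'\text{ lie in different classes of }\cP].\]
The \emph{type} of $\cP$ is the multiset of its class sizes. A list $\cP=(\cP_1,\dots,\cP_J)$ defines the metric $\Delta_\cP(a,a')=\sum_i\Delta_{\cP_i}(a_i,a_i')$ on $[R]^J$. Note that $\Ham\le\Delta_\cP\le2\Ham$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $R\ge2$, $J\ge1$ and $\eps=2^{-24}R^{-2}$. Let $\cP$ and $\cQ$ be lists of $J$ partitions of $[R]$. Suppose that every $\cP_i$ has a class with at least two points, and that no $\cP_i$ has the same type as any $\cQ_j$. If $X\subseteq[R]^J$ and $g:X\to[R]^J$ is an injection with
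\[|\Delta_\cP(a,a')-\Delta_\cQ(g(a),g(a'))|\le\eps J\qquad\text{for all }a,a'\in X,\]
then $|X|\le \exp(-2\eps^2J)\,R^J$.
\end{theorem}

We need a version of the Friedgut--Kalai--Naor theorem~\cite{FKN02} for larger alphabets. We include a short proof.

\begin{lemma}\label{lem:fkn}
Let $f:[R]^J\to[R]$ and $\zeta=\sum_{r\ge2}\omega_r(f)$. There are $i\in[J]$ and $\sigma:[R]\to[R]$ such that $\Pr[f(a)\ne\sigma(a_i)]\le80\sqrt\zeta$.
\end{lemma}
\begin{proof}
For $I\subseteq[J]$, let $\Inf(I)$ be the probability that resampling the coordinates in $I$ changes $f$. Put $\tau=40\sqrt\zeta$. We first show that
\begin{equation}\label{eq:dichotomy}
\min\{\Inf(I),\Inf([J]\setminus I)\}\le\tau\qquad\text{for every }I.
\end{equation}
Write a point as $(u,v)$, where $u$ is the part in $I$. Then $\mathbf f(u,v)=\mathbf l_1(u)+\mathbf l_2(v)+\mathbf r(u,v)$ with $\Ex\|\mathbf r\|^2=\zeta$. Call a point \emph{regular} if $\|\mathbf r\|<1/4$ there. A uniform point is irregular with probability at most $16\zeta$.

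Choose $u,u',v,v'$ independently. Let $E_1$ be the event $\|\mathbf l_1(u)-\mathbf l_1(u')\|\ge1/2$, and let $E_2$ be the event $\|\mathbf l_2(v)-\mathbf l_2(v')\|\ge1/2$. If all four points are regular, then
\[\mathbf f(u,v)+\mathbf f(u',v')-\mathbf f(u',v)-\mathbf f(u,v')\]
is an integer vector of norm less than $1$, and so is zero. In that case $f(u,v)$ equals $f(u',v)$ or $f(u,v')$, so by regularity $E_1$ or $E_2$ fails. The two events are independent, and therefore $\Pr[E_1]\Pr[E_2]\le64\zeta$.

Say $\Pr[E_1]\le8\sqrt\zeta$; the other case is symmetric. If $E_1$ fails and $(u,v)$, $(u',v)$ are regular, then $\|\mathbf f(u,v)-\mathbf f(u',v)\|<1$, so $f(u,v)=f(u',v)$. Thus $\Inf(I)\le8\sqrt\zeta+32\zeta\le\tau$, which proves~\eqref{eq:dichotomy}.

Let $i\in[J]$ be the largest index with $\Inf(\{1,\dots,i-1\})\le\tau$. Either $i=J$ or $\Inf(\{1,\dots,i\})>\tau$. In both cases $\Inf(\{i+1,\dots,J\})\le\tau$. By a union bound, resampling all coordinates except $i$ changes $f$ with probability at most $2\tau$. Fixing the best values for the resampled coordinates defines $\sigma$.
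\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose for contradiction that $X$ has density greater than $\exp(-2\eps^2J)$. We first extend $g$ to the whole space. Let $\nu(a)$ be a point of $X$ nearest to $a$ in Hamming distance, and put $h=g\circ\nu$.

Lemma~\ref{lem:marton} couples a uniform $a$ with a uniform $\hat a\in X$ so that $\Ex\Ham(a,\hat a)\le\eps J$. In particular $\Ex\Ham(a,\nu(a))\le\eps J$. By the triangle inequality, \emph{every} coupling of two uniform points $a,a'$ satisfies
\begin{equation}\label{eq:ext}
\Ex\bigl|\Delta_\cP(a,a')-\Delta_\cQ(h(a),h(a'))\bigr|\le5\eps J .
\end{equation}
Also,
\[\Ham(h(a),g(\hat a))\le\eps J+2\Ham(\nu(a),\hat a)\le\eps J+4\Ham(a,\hat a).\]
The point $g(\hat a)$ is uniform on $g(X)$, which has the same density as $X$. A second application of Lemma~\ref{lem:marton} therefore couples $a$ with a uniform $b\in[R]^J$ so that
\begin{equation}\label{eq:unif}
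\Ex\Ham(h(a),b)\le6\eps J .
\end{equation}

\begin{claim}\label{cl:coord}
There are $\pi:[J]\to[J]$ and $\sigma_1,\dots,\sigma_J:[R]\to[R]$ such that the map $h^*(a)=(\sigma_j(a_{\pi(j)}))_{j\in[J]}$ satisfies $\Ex\Ham(h(a),h^*(a))\le440\sqrt\eps\,J$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:coord}]
Let $a,a'$ be independent and uniform. Let $x$ take each coordinate from $a$ or from $a'$ according to an independent fair coin. Then $\Delta_\cP(a,x)+\Delta_\cP(x,a')-\Delta_\cP(a,a')=0$. By~\eqref{eq:ext}, the same expression for the $\Delta_\cQ$-distances between $h(a),h(x),h(a')$ has expectation at most $15\eps J$. Since $\Delta_\cQ-\Ham$ satisfies the triangle inequality, it follows that
\[\Ex\bigl[\Ham(h(a),h(x))+\Ham(h(x),h(a'))-\Ham(h(a),h(a'))\bigr]\le15\eps J.\]
By~\eqref{eq:noise}, the left side equals $\sum_j\sum_{r\ge1}(1-2^{1-r})\,\omega_r(h_j)$, where $h_j$ is the $j$th coordinate of $h$. Hence $\sum_j\sum_{r\ge2}\omega_r(h_j)\le30\eps J$. Apply Lemma~\ref{lem:fkn} to each $h_j$. By concavity of the square root, the total error is at most $80\sqrt{30\eps}\,J\le440\sqrt\eps\,J$.
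\end{proof}

Put $\gamma=1800\sqrt\eps$, and note that $2\gamma R=3600/4096<1$. By Claim~\ref{cl:coord}, both~\eqref{eq:ext} and~\eqref{eq:unif} hold with $h^*$ in place of $h$ and with right-hand side $\gamma J$, because $5\eps+4\cdot440\sqrt\eps\le\gamma$.

If $\sigma_j$ is not a bijection, then it misses a value, so $\Pr[h^*_j(a)\ne b_j]\ge1/R$. Thus at most $\gamma RJ$ of the maps $\sigma_j$ are not bijections.

Next define
\[\Gamma_i(\alpha,\alpha')=\Delta_{\cP_i}(\alpha,\alpha')-\sum_{j:\pi(j)=i}\Delta_{\cQ_j}(\sigma_j(\alpha),\sigma_j(\alpha')).\]
This function is integer-valued, symmetric, and zero on the diagonal. Every coupling of uniform points satisfies $|\Ex\sum_i\Gamma_i(a_i,a_i')|\le\gamma J$.

Let $I_+$ be the set of $i$ for which $\Gamma_i$ takes a positive value. For each $i\in I_+$, choose a pair of symbols on which it does. Obtain $a'$ from a uniform $a$ by transposing the chosen pair in each coordinate $i\in I_+$. Then $a'$ is uniform and $\Ex\sum_i\Gamma_i(a_i,a_i')\ge2|I_+|/R$. So $|I_+|\le\gamma RJ/2$. The same argument applies to negative values. Hence at most $\gamma RJ$ of the functions $\Gamma_i$ are nonzero.

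Since $2\gamma RJ<J$, there is an $i$ such that $\Gamma_i\equiv0$ and $\sigma_j$ is a bijection for every $j\in\pi^{-1}(i)$. Take distinct $\alpha,\alpha'$ in one class of $\cP_i$. Their distance is $1$, and each $j\in\pi^{-1}(i)$ contributes at least $1$ to the sum in $\Gamma_i(\alpha,\alpha')$. So there is exactly one such $j$. Then $\sigma_j$ is an isometry from $\Delta_{\cP_i}$ to $\Delta_{\cQ_j}$, and so it maps classes onto classes. Thus $\cP_i$ and $\cQ_j$ have the same type, a contradiction.
\end{proof}

\section{The Seedless Generator}\label{sec:gen}

\subsection{Construction}\label{sec:construction}

Fix a tag length $d\ge4$ and an input length $k\ge0$. Let $R$ be the power of two with $d^2\le R<2d^2$, and identify $[R]$ with $\zo^{\log R}$. Put
\[\eps=2^{-24}R^{-2},\qquad L=4d/\eps^2,\qquad B=(8\log R+6)/\eps,\qquad m=L(\log R+2B).\]

\paragraph{Tags.}
For $y\in\zo^d$, split $[R]$ into consecutive intervals as follows. For each $j\in[d]$ with $y_j=1$ there is a class of size $j$, labeled $j$. The remaining points form one class, labeled $0$, of size at least $d^2-d(d+1)/2>d$. Call this partition $\cP_y$, and let $c_y(\alpha)$ be the label of the class of $\alpha$. Distinct tags give partitions of distinct types, and each partition has a class with at least two points.

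\paragraph{Keys.}
A key is a triple $(w,z,\kappa)$ with $z\in\zo^{L\log R}$ and $\kappa\in\zo^d$. The part $w$ is an array of $B$-bit \emph{cells}. For each position $i\in[L]$, it has a cell $w^{\mathrm{pt}}_{i,\alpha}$ for each $\alpha\in[R]$ and a cell $w^{\mathrm{cl}}_{i,c}$ for each $c\in\{0,\dots,d\}$. An \emph{address} $a\in[R]^L$ selects the $2L$ cells
\[F_{y,w}(a)=\bigl(w^{\mathrm{pt}}_{i,a_i},\,w^{\mathrm{cl}}_{i,c_y(a_i)}\bigr)_{i\in[L]}.\]
The key is encoded as the $m$-qubit state
\[\ket{\Phi_{y,w,z}}=R^{-L/2}\sum_{a\in[R]^L}(-1)^{z\cdot a}\ket{a,F_{y,w}(a)}.\]
Averaging over $z$ removes the terms between different addresses, and $F_{y,w}(a)$ is uniform when $w$ is. So for every $y$,
\begin{equation}\label{eq:mixed}
\Ex_{w,z}\ketbra{\Phi_{y,w,z}}=I/2^m .
\end{equation}
We have $m=O(d^{13}\log d)$, and a key has $O(d^{15}\log d)$ bits. For large $d$, therefore, $d+m\le d^{14}$ and a key has at most $d^{16}$ bits.

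\paragraph{The isometry.}
Let $G$ be a function from tags to keys, and let $G_0:\zo^d\to\zo^{2k}$. Write $G(y)=(w_y,z_y,\kappa_y)$, and let $P_y$ be the Pauli operator specified by $G_0(\kappa_y)$. With $n=d+m+k$, define the isometry $V:\bbC^{2^k}\to\bbC^{2^n}$ by
\begin{equation}\label{eq:V}
V=2^{-d/2}\sum_{y\in\zo^d}V_y,\qquad V_y=\ket y\ket{\Phi_{y,w_y,z_y}}\otimes P_y .
\end{equation}

\begin{theorem}\label{thm:main}
There is a polynomial $q$ such that the following holds for all sufficiently large $d$. Let $d^{16}\le s\le2^{d/10}$ and $0\le k\le s$. Suppose $G_0$ is a $q(s)$-generator computed by a Boolean circuit of size $T$, and $G$ is a $q(s+T)$-generator. Then $V$ is $(s,1/s)$-pseudorandom.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:main}. Fix a distinguisher $A$ of size at most $s$ with $t\ge1$ oracle gates, and let $\Pi$ be its accepting projector.

\subsection{Decomposition by Sets of Tags}

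For linear maps $W_1,\dots,W_t:\bbC^{2^k}\to\bbC^{2^n}$, let $A(W_1,\dots,W_t)$ be the vector obtained before the final measurement when the $i$th oracle gate applies $W_i$. It is linear in each argument. For any assignment of Pauli operators $P_y$ to tags, the linear map determined by
\begin{equation}\label{eq:embed}
\bigotimes_{i=1}^t\ket{y_i}\ket{\xi_i}\ \longmapsto\ A\bigl(\ket{y_1}\ket{\xi_1}\otimes P_{y_1},\dots,\ket{y_t}\ket{\xi_t}\otimes P_{y_t}\bigr)
\end{equation}
is an isometry on $(\bbC^{2^{d+m}})^{\otimes t}$. Indeed, we can supply the $t$ registers in advance, and replace the $i$th oracle gate by a Pauli operator controlled by the tag in the $i$th register.

Throughout, $S$ and $S'$ denote sets of exactly $t$ tags. Given Pauli operators for the tags in $S$, define
\[A_S\Bigl(\bigotimes_{y\in S}\ket{\xi_y}\Bigr)=\frac1{\sqrt{t!}}\sum_{(y_1,\dots,y_t)}A\bigl(\ket{y_1}\ket{\xi_{y_1}}\otimes P_{y_1},\dots,\ket{y_t}\ket{\xi_{y_t}}\otimes P_{y_t}\bigr),\]
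where the sum is over the orderings of $S$. By~\eqref{eq:embed}, $A_S$ extends to an isometry on $\bigotimes_{y\in S}\bbC^{2^m}$. Given also $(w_y,z_y)$ for $y\in S$, define the unit vector
\[\Psi_S=A_S\Bigl(\bigotimes_{y\in S}\ket{\Phi_{y,w_y,z_y}}\Bigr).\]
Apart from terms with a repeated tag, the final state of $A^V$ is $\sqrt{t!\,2^{-dt}}\sum_S\Psi_S$. We bound the cross terms $\langle\Psi_S,\Pi\Psi_{S'}\rangle$ first, and then evaluate the diagonal terms.

\subsection{The Cross Terms}

Let $K=(w_y,z_y,\kappa_y)_{y\in S}$ be arbitrary keys for $S$. We define a number $Z(S,K)$ that controls the interference of $S$ with every other set. It does not depend on the keys of tags outside $S$.

Let $S'\ne S$, and put $\ell=|S\setminus S'|=|S'\setminus S|$ and $J=\ell L$. Let $\kappa'=(\kappa'_y)_{y\in S'\setminus S}$ be arbitrary $d$-bit strings. Through $G_0$, the data $K$ and $\kappa'$ specify Pauli operators for all tags in $S\cup S'$. Let $\ket\Phi=\bigotimes_{y\in S\cap S'}\ket{\Phi_{y,w_y,z_y}}$. Define a matrix $D$, indexed by $x,u\in\zo^{\ell m}$, by
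\[D(x,u)=\bigl\langle A_S(\ket\Phi\ket x),\ \Pi\,A_{S'}(\ket\Phi\ket u)\bigr\rangle .\]
Here $x$ fills the registers of $S\setminus S'$ and $u$ fills those of $S'\setminus S$, in lexicographic order of the tags. We use two facts about $D$. Its operator norm is at most $1$, and it does not depend on the cells $w_y$ for $y\in S\setminus S'$.

A point $a\in[R]^J$ lists one address $a_y$ for each $y\in S\setminus S'$. Let
\[x(a)=\bigl(a_y,F_{y,w_y}(a_y)\bigr)_{y\in S\setminus S'}\in\zo^{\ell m}.\]
Let $\Delta$ be the metric on $[R]^J$ given by $L$ copies of $\cP_y$ for each $y\in S\setminus S'$. By construction, $x(a)$ and $x(\tilde a)$ together reveal exactly $2J+\Delta(a,\tilde a)$ distinct cells.

Define $x'(b)$ and $\Delta'$ in the same way for $S'\setminus S$. The cells of these tags are not specified by $K$. So let $\mathcal X(b,\tilde b)$ be the set of all possible values of $(x'(b),x'(\tilde b))$ as those cells vary. Then
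\begin{equation}\label{eq:count}
|\mathcal X(b,\tilde b)|=2^{B(2J+\Delta'(b,\tilde b))}.
\end{equation}
Finally, define
\[
Z(S,K)=\sum_{S'\ne S}\ \sum_{\kappa'}\ (2R)^{4J}
\sum_{\substack{a,\tilde a,b,\tilde b\in[R]^J\\ \Delta(a,\tilde a)>\Delta'(b,\tilde b)+\eps J}}\ \
\sum_{(u,\tilde u)\in\mathcal X(b,\tilde b)}|D(x(a),u)|^2\,|D(x(\tilde a),\tilde u)|^2 .
\]
In each term, $J,\Delta,\Delta',x,\mathcal X$ and $D$ are those determined by $S'$ and $\kappa'$. We call $S$ \emph{good} for the keys $K$ if $Z(S,K)<1$.

\begin{lemma}\label{lem:good}
For every $S$, it is good for all but a $2^{-d}$ fraction of the keys $K$.
\end{lemma}
\begin{proof}
Choose $K$ uniformly. Fix $S',\kappa',a,\tilde a,b,\tilde b,u,\tilde u$, and condition on all of $K$ except the cells of the tags in $S\setminus S'$. This fixes $D$. The pair $(x(a),x(\tilde a))$ is uniform on a set of size $2^{B(2J+\Delta(a,\tilde a))}$. Every column of $D$ has norm at most $1$, so
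\[\Ex\bigl[|D(x(a),u)|^2\,|D(x(\tilde a),\tilde u)|^2\bigr]\le2^{-B(2J+\Delta(a,\tilde a))}.\]
By~\eqref{eq:count}, the innermost sum in $Z$ has expectation at most $2^{-B\eps J}=(64R^8)^{-J}$.

For a given $\ell$, there are at most $(t2^d)^\ell\le2^{2d\ell}$ sets $S'$ and $2^{d\ell}$ choices of $\kappa'$. Since $L\ge3d$, the number of pairs $(S',\kappa')$ is at most $2^J$. Hence
\[\Ex_K Z(S,K)\le\sum_{\ell\ge1}\Bigl(\frac{2\cdot(2R)^4\cdot R^4}{64R^8}\Bigr)^{\ell L}=\sum_{\ell\ge1}2^{-\ell L}\le2^{-d}.\]
The lemma follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:cross}
Assign an arbitrary key to every tag. If $S$ is good, then
\[\sum_{\text{good }S'\ne S}|\langle\Psi_S,\Pi\Psi_{S'}\rangle|\le2^{-d}.\]
\end{lemma}
\begin{proof}
Fix a good $S'\ne S$. Form $D$, $x$ and $x'$ using the assigned keys on both sides. Let $\chi(a)$ and $\chi'(b)$ be the products of the signs $(-1)^{z_y\cdot a_y}$ over $S\setminus S'$ and $(-1)^{z_y\cdot b_y}$ over $S'\setminus S$. Put
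\[\tilde D(a,b)=\chi(a)\chi'(b)\,D(x(a),x'(b)).\]
This is a submatrix of $D$ with signs applied to its rows and columns, so $\|\tilde D\|\le1$. If $v$ is the unit vector with all $R^J$ entries equal to $R^{-J/2}$, then
\[\langle\Psi_S,\Pi\Psi_{S'}\rangle=\langle v,\tilde Dv\rangle .\]

Form the bipartite graph in which $(a,b)$ is an edge when $|\tilde D(a,b)|\ge(2R)^{-J}$. Let $(a,b)$ and $(\tilde a,\tilde b)$ be edges. Then $\Delta(a,\tilde a)\le\Delta'(b,\tilde b)+\eps J$, since otherwise these two edges would contribute a term of size at least $1$ to $Z$ for $S$. Exchanging $S$ and $S'$ replaces $D$ by $D^\dagger$. So the goodness of $S'$ gives $\Delta'(b,\tilde b)\le\Delta(a,\tilde a)+\eps J$.

The sets $S\setminus S'$ and $S'\setminus S$ are disjoint, so their partitions have different types. Every matching in the graph therefore satisfies the hypotheses of Theorem~\ref{thm:rigid}, and has at most $\exp(-2\eps^2J)R^J$ edges. By K\H{o}nig's theorem, the graph has a vertex cover of at most this size.

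Let $v_1$ and $v_2$ be the restrictions of $v$ to the left and right parts of the cover. Each has norm at most $\exp(-\eps^2J)$. Write
\[\langle v,\tilde Dv\rangle=\langle v_1,\tilde Dv\rangle+\langle v-v_1,\tilde Dv_2\rangle+\langle v-v_1,\tilde D(v-v_2)\rangle .\]
The last term involves only non-edges, so its absolute value is at most $R^J(2R)^{-J}=2^{-J}$. Since $\eps^2J=4d\ell$, we obtain
\[|\langle\Psi_S,\Pi\Psi_{S'}\rangle|\le3\exp(-4d\ell)\le3\cdot2^{-5d\ell}.\]
There are at most $2^{2d\ell}$ sets $S'$ for each $\ell$. The sum is thus at most $3\sum_{\ell\ge1}2^{-3d\ell}\le2^{-d}$.
\end{proof}

\subsection{The Diagonal Terms}

Define a $[0,1]$-valued function $p$ of a list $(y_i,w_i,z_i,P_i)_{i\in[t]}$ as follows. If two tags coincide, then $p=0$. Otherwise $p=\|\Pi\Psi_S\|^2$, where $S=\{y_1,\dots,y_t\}$ and the tag $y_i$ is given the data $(w_i,z_i,P_i)$. Let $\eta\le t^22^{-d}$ be the probability that $t$ uniform tags are not all distinct.

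The next lemma uses a familiar comparison between Haar moments and the symmetric subspace; see~\cite{JLS18,MPSY24,SHH25} for related arguments.

\begin{lemma}\label{lem:haar}
Let $p_{\mathrm{Haar}}=\Ex_{W\sim\mathrm{Haar}}\Pr[A^W=1]$. If all inputs of $p$ are independent and uniform, then $|\Ex p-p_{\mathrm{Haar}}|\le\eta+t^22^{-n}$.
\end{lemma}
\begin{proof}
Put $N=2^n$ and $\kket W=\sum_xW\ket x\otimes\ket x$. By multilinearity there is a linear map $\mathbf A$ with $A(W_1,\dots,W_t)=\mathbf A\bigotimes_i\kket{W_i}$. Let $C=\mathbf A^\dagger\Pi\mathbf A\ge0$, and let $\Psym$ project onto the symmetric subspace of $(\bbC^N\otimes\bbC^{2^k})^{\otimes t}$. Then
\[\Psi_S=\sqrt{t!}\;\mathbf A\,\Psym\bigotimes_i\kket{V_{y_i}},\qquad V_{y_i}=\ket{y_i}\ket{\Phi_{y_i,w_i,z_i}}\otimes P_i.\]
The $4^k$ vectors $\kket P$ are orthogonal with squared norm $2^k$. Together with~\eqref{eq:mixed}, this gives $\Ex\kket{V_y}\bbra{V_y}=2^{-m-k}\ketbra y\otimes I$ for each fixed $y$. Let $\Pi_{\mathrm{dist}}$ project onto lists of distinct tags. Then
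\begin{equation}\label{eq:ideal}
\Ex p=\frac{t!}{N^t}\Tr(C\,\Psym\Pi_{\mathrm{dist}}\Psym)\le\frac{t!}{N^t}\Tr(C\,\Psym).
\end{equation}

On the other hand, $p_{\mathrm{Haar}}=\Tr(C\Lambda)$, where $\Lambda=\Ex_W(\kket W\bbra W)^{\otimes t}$. We claim that
\begin{equation}\label{eq:moment}
\Lambda\ge\frac{t!}{(N+t)^t}\,\Psym .
\end{equation}
We use standard facts about Schur functors $\mathbb S_\lambda$~\cite[Lecture~6]{FH91}. Under $U(N)\times U(2^k)$, the symmetric subspace is the multiplicity-free sum of the spaces $\mathbb S_\lambda(\bbC^N)\otimes\mathbb S_\lambda(\bbC^{2^k})$, where $\lambda$ ranges over partitions of $t$ with at most $2^k$ rows. The operator $\Lambda$ is supported on this subspace and is invariant under the group. So it is a scalar on each summand.

The partial trace of $\Lambda$ over $(\bbC^N)^{\otimes t}$ is the identity. By Schur--Weyl duality, its trace on the summand $\lambda$ is therefore $f_\lambda\dim\mathbb S_\lambda(\bbC^{2^k})$, where $f_\lambda$ is the dimension of the corresponding irreducible representation of the symmetric group. By the hook length and hook content formulas, the scalar is
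\[\frac{f_\lambda}{\dim\mathbb S_\lambda(\bbC^N)}=\frac{t!}{\prod_{(i,j)\in\lambda}(N+j-i)}\ge\frac{t!}{(N+t)^t}.\]
This proves~\eqref{eq:moment}.

Equations~\eqref{eq:ideal} and~\eqref{eq:moment} give $p_{\mathrm{Haar}}\ge(1+t/N)^{-t}\Ex p\ge\Ex p-t^2/N$. Each $\Psi_S$ is a unit vector, so the same argument with $I-\Pi$ gives $1-p_{\mathrm{Haar}}\ge(1-\eta-\Ex p)-t^2/N$. The two inequalities prove the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first check that the classical generators fool the quantities defined above.

\begin{claim}\label{cl:pp}
There is an absolute increasing polynomial $q$, with $q(s)\ge s^9$, such that the following tests have $\PP$-circuits of the stated sizes for every threshold $\theta$.
\begin{enumerate}
\item On input $(y_i,w_i,z_i,P_i)_i$, the test $p>\theta$ has size at most $q(s)$.
\item On input $(y_i,w_i,z_i,\kappa_i)_i$, the test $p>\theta$, with $P_i$ specified by $G_0(\kappa_i)$, has size at most $q(s+T)$. So does the test ``the tags are distinct and $Z(S,K)\ge1$''.
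\end{enumerate}
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:pp}]
Keys have at most $s$ bits and $n\le2s$. So the inputs and the description of $A$ have length $\mathrm{poly}(s)$. Let $h$ be the number of Hadamard gates in $A$. Suppose each oracle gate appends a given basis string and applies a given Pauli operator. By the usual sum over paths~\cite{FR99}, every final amplitude is $2^{-h/2}$ times a Gaussian integer whose real and imaginary parts are $\GapP$ functions of these data.

Put $Q=t!\,2^hR^{Lt}$. Expand the sums over orderings, addresses and accepting basis states. This shows that $Qp$, and the real and imaginary parts of $Q\,D(x,u)$, are $\GapP$ functions of the tags, the keys, the Pauli operators, the indices and the description of $A$.

The sums defining $Z$ range over strings of length $\mathrm{poly}(s)$, subject to conditions that can be checked in polynomial time. In particular, membership in $\mathcal X(b,\tilde b)$ just says that the addresses are $b,\tilde b$ and that shared cells have equal values. Given the circuit for $G_0$, the Pauli operators can be computed in time $\mathrm{poly}(s+T)$. Hence $Q^4Z$ is also a $\GapP$ function.

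Each test thus compares a $\GapP$ function with an integer. Hardwiring that integer and the descriptions of the circuits proves the claim. Note that none of the tests evaluates $G$.
\end{proof}

We have $\eta\le s^{-8}$ and $2^{-d}\le s^{-8}$, and each use of Lemma~\ref{lem:hybrid} below costs at most $t/q(s)\le s^{-8}$.

Give each tag $y$ the key $G(y)$, and choose $y_1,\dots,y_t$ uniformly. By Lemma~\ref{lem:good}, Claim~\ref{cl:pp} and Lemma~\ref{lem:hybrid},
\begin{equation}\label{eq:bad}
\Pr[\text{the tags are distinct and their set is not good}]\le2s^{-8}.
\end{equation}
The final state of $A^V$ is
\[\Omega=2^{-dt/2}\sum_{y_1,\dots,y_t}A(V_{y_1},\dots,V_{y_t}).\]
By~\eqref{eq:embed}, the vectors in this sum are orthonormal. Keeping only the lists that form a good set gives
\[\Omega'=\sqrt{t!\,2^{-dt}}\sum_{\text{good }S}\Psi_S,\qquad\|\Omega-\Omega'\|^2\le3s^{-8}.\]
Hence $\Pr[A^V=1]=\|\Pi\Omega\|^2$ is within $4s^{-4}$ of $\|\Pi\Omega'\|^2$.

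There are at most $2^{dt}/t!$ sets $S$. So by Lemma~\ref{lem:cross}, the cross terms of $\|\Pi\Omega'\|^2$ contribute at most $2^{-d}$ in absolute value. By~\eqref{eq:bad}, its diagonal terms sum to within $2s^{-8}$ of $\Ex p$, where the inputs of $p$ are generated from uniform tags by $G$ and $G_0$.

Now apply Lemma~\ref{lem:hybrid} twice. The first application, for $G$, makes the keys independent and uniform. The strings $\kappa_i$ are then independent uniform seeds, so the second application, for $G_0$, makes the Pauli operators uniform. Together they change $\Ex p$ by at most $2s^{-8}$. By Lemma~\ref{lem:haar}, the result is within $2s^{-8}$ of $p_{\mathrm{Haar}}$. In total,
\[\bigl|\Pr[A^V=1]-p_{\mathrm{Haar}}\bigr|\le4s^{-4}+7s^{-8}\le1/s .\]
This proves Theorem~\ref{thm:main}.\qed

\section{Instantiations from Worst-Case Hardness}\label{sec:inst}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
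We choose the parameters in order, using Theorem~\ref{thm:nw}(1) twice. First take a $q(s)$-generator with seed length $O(\log s)$ and circuit size $T=\mathrm{poly}(s)$. Truncate its output to $2k$ bits to get $G_0$. Next take a $q(s+T)$-generator, which also has seed length $O(\log s)$. Let $d=O(\log s)$ be at least $10\log s$ and at least both seed lengths, and pad both seeds to length $d$. For large $s$ we have $d^{16}\le s$, so we can truncate the second generator to the key length to get $G$.

By Theorem~\ref{thm:main}, the isometry $V$ of~\eqref{eq:V} is $(s,1/s)$-pseudorandom. It adds $e(s)=d+m=O(\log^{14}s)$ qubits.

It remains to implement $V$ on exactly $n$ qubits. The algorithm computes $G(y)$ and $P_y$ for all $2^d=\mathrm{poly}(s)$ tags. The circuit first applies Hadamard gates to the tag and address registers. Then, for each $y$ and controlled on the tag being $y$, it does the following.
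\begin{enumerate}
\item It applies $Z^{z_y}$ to the address register.
\item For each $i\in[L]$ and $\alpha\in[R]$, controlled also on $a_i=\alpha$, it writes the two selected cells using NOT gates.
\item It applies $P_y$ to the input register.
\end{enumerate}
This uses $\mathrm{poly}(s)$ controlled $X$ and $Z$ gates, each with $O(d)$ controls. Each can be implemented exactly with $O(d)$ elementary gates by borrowing $O(d)$ other qubits in arbitrary states and restoring them~\cite[Lemma~7.2]{BBC95}. Enough qubits are available, since $m\ge d^9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Apply Theorem~\ref{thm:iso} with $s=n^c$ and $k=n-e(s)$, which is nonnegative for large $n$. A copy of $U\ket{0^n}$ is obtained by one query on fresh qubits $\ket{0^k}$. If $W$ is a Haar-random isometry, then $W\ket{0^k}$ is a Haar-random state. So a distinguisher for the state is a distinguisher for the isometry, with the same size and advantage.
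\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Take $k=0$, so that $G_0$ has empty output and $T=0$. Let $G$ be the generator of Theorem~\ref{thm:nw}(2) with $\ell(d)=d^{16}$, truncated to the key length. Let $\ket{\psi_d}$ be the state~\eqref{eq:V}. Each amplitude is $0$ or $\pm2^{-d/2}R^{-L/2}$, and can be determined from one evaluation of $G$. The state does not depend on $s$. For each integer $c\ge16$, Theorem~\ref{thm:main} applies with $s=d^c$ for all sufficiently large $d$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:space} needs some unproven lower bound. Suppose $\PSPACE\subseteq\mathsf{BQP}/\mathrm{poly}$. Then a state whose amplitudes are computable in polynomial space can be prepared approximately, one qubit at a time, by a polynomial-size circuit~\cite{Aar16}. Running that circuit backwards distinguishes the state from a random one. So the conclusion of Theorem~\ref{thm:space} implies $\PSPACE\not\subseteq\mathsf{BQP}/\mathrm{poly}$.
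\end{remark}

We have not optimized the exponent $14$. The probabilistic method gives states on $O(\log s)$ qubits. Our proof also relies on the tag and address registers being created by the generator, so it does not cover unitaries.

\begin{openprob}
Under Assumption~\ref{as:E}, is there an explicit $(s,1/s)$-pseudorandom state on $O(\log s)$ qubits? Is there an explicit $(s,1/s)$-pseudorandom unitary, that is, an isometry with $k=n$?
\end{openprob}

\section{Barrier: Black-Box Reductions to Quantum Verifiers}\label{sec:barrier}

A black-box construction assigns a state $\ket{\psi_f}$ to every function $f:\zo^r\to\zo$. Its security proof shows that any oracle distinguishing $\ket{\psi_f}$ from a random state yields a small oracle circuit for $f$.

Consider the oracle $O_f=I-2\ketbra{\psi_f}$. If the state has $n\ge1$ qubits, one controlled call to $O_f$ distinguishes it from the maximally mixed state with advantage $1-2^{-n}$. So the reduction must work for this oracle. We show that it cannot produce a small quantum verifier.

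An \emph{$s$-verifier} for $f$ is a circuit with at most $s$ gates on at most $s$ qubits, which may include controlled-$O_f$ gates. It receives $x\in\zo^r$ and a quantum witness. If $f(x)=1$, it accepts some witness with probability at least $3/4$. If $f(x)=0$, it accepts every witness with probability at most $1/4$. The circuit may depend arbitrarily on $f$.

We use the following communication lower bound. (A lemma in its original proof was corrected in~\cite{HLM17}.)

\begin{theorem}[{Aaronson~\cite[Theorem~6]{Aar06}}]\label{thm:rac}
Alice holds an $N$-bit string and sends $a$ qubits to Bob. Bob holds an index and receives a $w$-qubit witness. Suppose that when the indexed bit is $1$, Bob accepts some witness with probability at least $2/3$, and when it is $0$, he accepts every witness with probability at most $1/3$. Then $a(w+1)=\Omega(N/\log^2N)$.
\end{theorem}

\begin{theorem}\label{thm:barrier}
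Let $f\mapsto\ket{\psi_f}$ be any map from functions $\zo^r\to\zo$ to $n$-qubit pure states. If every $f$ has an $s$-verifier, then $s=\Omega(2^{r/4}/\sqrt r)$.
\end{theorem}
\begin{proof}
Alice holds the truth table of $f$. She sends the description of its verifier, which has $O(s^2\log s)$ bits. If $n\le s$, she also sends $\ell=(48s)^2$ copies of $\ket{\psi_f}$; otherwise the verifier has no oracle gates. Her message has $O(s^3)$ qubits.

Bob runs the verifier and simulates the oracle as in~\cite{JLS18}. He replaces each controlled $O_f$ by a controlled $I-2\Psym$, where $\Psym$ symmetrizes the target register with the $\ell$ copies. The vector $\ket{\psi_f}^{\otimes(\ell+1)}$ is fixed by $\Psym$. For a unit vector $\ket\phi$ orthogonal to $\ket{\psi_f}$, the vector $\Psym\ket\phi\ket{\psi_f}^{\otimes\ell}$ has norm $1/\sqrt{\ell+1}$. So when the copies are intact, one replacement changes the state by at most $2/\sqrt{\ell+1}$ in norm.

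By a hybrid argument, the final state changes by at most $2s/\sqrt{\ell+1}$, for every witness. The acceptance probability therefore changes by at most $1/12$. Theorem~\ref{thm:rac}, with $N=2^r$, $a=O(s^3)$ and $w\le s$, gives $s^4=\Omega(2^r/r^2)$.
\end{proof}

Thus, for every $\beta<1/4$, hardness $2^{\beta r}$ against quantum or $\QMA$ circuits does not yield a seedless generator by a black-box proof, even for a single copy. The argument does not apply to postselected circuits, for which a short quantum advice state can encode an entire truth table~\cite{Aar06}.

\end{document}
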